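# The limits of instrumental identification in competing risks models with rank invariant latent durations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beyhum, Florens and Van Keilegom identify the effect of an endogenous treatment under competing risks by merging the residuals of two latent durations into one scalar, assumed invariant to treatment. We determine what can be learned when the two original residuals are invariant instead. For a binary treatment, a monotone binary instrument and strictly increasing complier incidence functions, we give sharp closed-form bounds on the cumulative incidence and on the effect on the probability of a cause. Under positivity conditions, point identification stops exactly at the first time at which the treatment changes somebody's cause of failure. For continuous positive densities and imperfect compliance, this limit remains even if the risks are known to be independent. Root-$n$ inference also fails where identification holds. With a uniformly relevant instrument and $k\ge2$ bounded derivatives, honest intervals for the effect on the probability of a cause have optimal length of order $n^{-2k/(4k+1)}$ at models where the treatment transforms both durations alike.

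## 1 Introduction

In a competing risks model, a subject has one latent duration per cause, and only the shortest is observed. When subjects select their treatment, a monotone instrument identifies the cumulative incidence functions of the compliers (Richardson et al., 2017). Beyhum, Florens and Van Keilegom (2021), henceforth BFV, obtain effects on the whole population. They write each latent duration as an increasing function of its own residual, merge the two residuals into a scalar, and then assume that the treatment leaves this scalar unchanged.

The order of the last two steps matters. The merged residual depends on which cause comes first, and the treatment may alter this. We ask how far the results of BFV extend when the treatment is introduced first, so that it preserves the ranks of each latent duration. We consider two risks and a binary treatment, and give three answers.

First, we find the identified sets for a monotone binary instrument, when the incidence functions of the compliers are strictly increasing. They are governed by the running minimum and maximum of one observable curve $D$. If never-takers can fail from both causes at all times, the treated cumulative incidence is point identified exactly as long as $D$ has stayed at zero. An arbitrarily small effect can make the set jump from a point to a wide interval.

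Second, this limit does not come from the unknown dependence between the risks. Under continuity and positivity conditions, it persists when the copula is known, for an instrument with any finite number of values. This covers independent risks.

Third, we find the cost for inference when the instrument is uniformly relevant and the compliers' cause probabilities, as functions of the rank of the failure time, have $k$ bounded derivatives. Even when the treatment has no effect, an honest interval for the effect on the probability of a cause has expected length at least of order $n^{-2k/(4k+1)}$. This order is attained for $k\ge2$.

For a scalar outcome, rank invariance yields point identification (Chernozhukov and Hansen, 2005; see Beyhum et al., 2022, for censoring). The quantile map of the compliers is then applied to everybody else (Vuong and Xu, 2017; Wüthrich, 2020). Our results measure how much of this extrapolation survives with two risks. Other instrumental methods for competing risks impose semiparametric structure (Martinussen and Vansteelandt, 2020; Li et al., 2026).

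The closest work on our model concerns exogenous covariates and a copula that does not depend on them. Bond and Shaw (2006) bound the time transformation induced by a covariate, Lo and Wilke (2017) identify the sign of its effect, and Honoré and Lleras-Muney (2006) give bounds for accelerated failure times. The comparison of incidence functions in Section 3.1 is in the spirit of the first two papers. In those settings the cumulative incidence is identified, so the three questions above do not arise. For inference we use the random sign method of Ingster (1987), and its link with confidence sets (Low, 1997; Robins and van der Vaart, 2006).

Section 2 presents the model. Section 3 treats identification and Section 4 treats inference. Section 5 concludes, and the appendices contain the proofs.

## 2 The model

### 2.1 Structural model

Under treatment $z\in\{0,1\}$, the latent durations are
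$$T_j(z)=\psi_j(z,U_j),\qquad j=1,2.$$
Let $T(z)$ be their minimum and $E(z)$ the index that attains it. We observe the treatment $Z$, the instrument $W$ and $(T,E)=(T(Z),E(Z))$. Censoring is added in Section 3.5. Write $U=(U_1,U_2)$ and $\pi_w(u)=\mathbb P(Z=1\mid U=u,W=w)$. We assume:

**(L)**

- (i) Each $\psi_j(z,\cdot)$ is an increasing bijection of $\mathbb R_+$, and $U$ has a Lebesgue density with unit exponential margins.
- (ii) $U$ is independent of $W$.
- (iii) $W$ has support $\{0,1\}$ and $\pi_1\ge\pi_0$.

Condition (iii) is automatic under one-sided noncompliance, which is the design of the simulations and the application in BFV.

Let $P_U$ be the law of $U$ and $\kappa=\mathbb P(Z=1\mid W=1)-\mathbb P(Z=1\mid W=0)$. We decompose $P_U=\kappa P_c+P_n+P_a$, where
$$P_c=\kappa^{-1}(\pi_1-\pi_0)P_U,\qquad P_n=(1-\pi_1)P_U,\qquad P_a=\pi_0P_U .$$
These measures describe compliers, never-takers and always-takers. As in Imbens and Rubin (1997), define the observable functions
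$$N_z^j(t)=\mathbb P(T\le t,E=j,Z=z\mid W=1-z),$$
$$C_z^j(t)=\kappa^{-1}\{\mathbb P(T\le t,E=j,Z=z\mid W=z)-N_z^j(t)\}.$$
Then $C_z^j(t)=P_c(T(z)\le t,E(z)=j)$. Likewise, $N_0^j$ is the untreated incidence under $P_n$, and $N_1^j$ is the treated incidence under $P_a$. Together with $\kappa$ and the law of $W$, these functions determine the observed law. We use the same letters for the associated measures. Our regularity condition concerns the observed law only.

**(R)** $T$ has no atoms, $\kappa>0$, and the four functions $C_z^j$ are strictly increasing on $\mathbb R_+$.

It holds, for instance, when $\pi_1-\pi_0$ and the density of $U$ are positive.

### 2.2 Quantities of interest

We study
$$F_z^j(s)=\mathbb P(T(z)\le s,E(z)=j),\qquad p_z=\mathbb P(E(z)=1),\qquad\theta=p_1-p_0.$$
By symmetry, it suffices to treat $F_1^1$ among the four incidence functions. Put $X_j=T_j(0)$ and $m_j=\psi_j(1,\cdot)\circ\psi_j(0,\cdot)^{-1}$. Then $T_j(1)=m_j(X_j)$, so $m_j$ is the effect of the treatment on risk $j$.

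To compare with BFV, let $T^1(z)$ equal $T(z)$ if $E(z)=1$ and $\infty$ otherwise. Their model makes $T^1(0)$ and $T^1(1)$ comonotone. In ours this holds if $m_1=m_2$, because no cause then changes. If $U$ has a positive density, it holds in no other case. Indeed, suppose that $m_1(t)>m_2(t)$. Then both $\{T^1(0)<t,\,T^1(1)=\infty\}$ and $\{T^1(0)>t,\,T^1(1)<\infty\}$ have positive probability. The opposite inequality is handled by exchanging the treatments.

Under (R), $H_z=C_z^1+C_z^2$ is an identified increasing bijection from $\mathbb R_+$ to $[0,1)$. **Except in Theorem 3.3 and its proof, we replace every duration $t$ under treatment $z$ by its rank $H_z(t)$, and keep the same notation.** Thus $C_z^1(t)+C_z^2(t)=t$, and the $m_j$ are increasing bijections of $[0,1]$. The curve that governs identification is
$$D=C_0^1-C_1^1=C_1^2-C_0^2 .$$
It is Lipschitz and $D(0)=0$. It compares the share of cause 1 among the earliest complier failures under the two treatments.

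## 3 Identification

The identified set of a quantity is the set of its values over all models that satisfy (L) and generate the observed law.

### 3.1 A system of sign conditions

A subject is of type $1\to2$ if $E(0)=1$ and $E(1)=2$, and of type $2\to1$ in the reverse case. We call these subjects *switchers* and the others *stayers*. Let $A=\{m_1>m_2\}$ and $B=\{m_1<m_2\}$.

**Lemma 3.1.** *Under (L) and (R), we have $m_2(t)<t<m_1(t)$ on $A$, the reverse inequalities on $B$, and $m_1(t)=m_2(t)=t$ elsewhere. Almost surely, the four latent durations of a subject of type $1\to2$ lie in one connected component of $A$. Those of a subject of type $2\to1$ lie in one component of $B$.*

For an increasing bijection $m$ of $[0,1]$, define
$$\alpha_m(t)=C_0^1(t)-C_1^1(m(t)).$$
Subtracting the two equations of BFV's system shows that their quantile map solves $\alpha_m=0$. In the present model,
$$\alpha_{m_1}(t)=P_c(X_1\le t,\ 1\to2)-P_c(X_1\le t,\ 2\to1).\tag{3.1}$$

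Call $m$ *admissible* if the signed measure $d\alpha_m$ is nonnegative on $\{t:m(t)>t\}$, nonpositive on $\{t:m(t)<t\}$, and zero on every Borel set of fixed points of $m$. Lemma 3.1 and (3.1) show that $m_1$ is admissible. There is no further restriction.

**Theorem 3.1.** *For every observed law satisfying (R), the identified set of $m_1$ is the set of admissible maps, and it is not empty.*

In particular, data that satisfy (R) cannot reject (L), even if they were generated by the model of BFV.

### 3.2 Partial identification

Let $\underline D(t)=\min_{[0,t]}D$ and $\overline D(t)=\max_{[0,t]}D$. Define
$$A^*=\{t\in(0,1):D(t)>\underline D(t)\},\qquad B^*=\{t\in(0,1):D(t)<\overline D(t)\},$$
$$\rho(s)=(C_0^1)^{-1}\big(\min\{C_1^1(s)+\overline D(s),\,C_0^1(1)\}\big).$$
Note that $\rho(s)\ge s$. Let $G(s)=\kappa C_1^1(s)+N_1^1(s)$ be the contribution of compliers and always-takers to $F_1^1(s)$.

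**Theorem 3.2.** *Assume (L) and (R). The closures of the identified sets are as follows.*

*(i) For $F_1^1(s)$, with $s\in(0,1]$:*
$$G(s)+\Big[\,N_0^1\big([0,s]\setminus A^*\big),\ \ N_0^1(\rho(s))+N_0^2\big([0,\rho(s)]\cap B^*\big)\Big].$$

*(ii) For $\theta$:*
$$-\kappa D(1)+\Big[-N_0^1(A^*)-N_1^2(A^*),\ \ N_0^2(B^*)+N_1^1(B^*)\Big].$$

*(iii) For $m_1^{-1}(s)$, with $s\in(0,1)$:*
$$\big\{r\in[0,1]:\ \underline D(s)\le C_0^1(r)-C_1^1(s)\le\overline D(s)\big\}.$$

The sets $A^*$ and $B^*$ contain the times at which the complier data allow a switch in each direction. The data do not say how many noncompliers switch at those times.

The bounds can be almost uninformative. Suppose that $D$ attains its maximum and its minimum only in $[0,\epsilon]$. Then $A^*\cap B^*\supset(\epsilon,1)$. Up to the mass of noncompliers who fail before rank $\epsilon$, the interval in (ii) is the one obtained without any rank assumption (Manski, 1990; Balke and Pearl, 1997).

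### 3.3 Point identification

Let $\tau=\sup\{t\in[0,1]:D=0\text{ on }[0,t]\}$.

**Corollary 3.1.** *Under (L) and (R), $\tau=\sup\{t:m_1=m_2\text{ on }[0,t]\}$, and $F_1^1(s)=G(s)+N_0^1(s)$ for $s\le\tau$. If $N_0^1$ and $N_0^2$ are strictly increasing, $F_1^1(s)$ is not point identified for any $s>\tau$.*

When $U$ has a positive density, there are switchers near every time in $A\cup B$. In that case $\tau$ is the first time at which the treatment changes somebody's cause of failure.

**Example.** Take independent exponential latent durations, $\pi_0=0$ and $\pi_1=2/3$, which is about the compliance rate in the application of BFV. Then $C_z^1(t)=p_zt$ and $D(t)=-\theta t$. The interval in Theorem 3.2(ii) is
$$\begin{cases}[\tfrac23\theta-\tfrac13p_0,\ \tfrac23\theta]&\text{if }\theta<0,\\[2pt] \{0\}&\text{if }\theta=0,\\[2pt] [\tfrac23\theta,\ \tfrac23\theta+\tfrac13(1-p_0)]&\text{if }\theta>0.\end{cases}$$
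The sign of the effect is identified, but the width does not shrink as $\theta\to0$. Moreover, $\tau=0$ whenever $\theta\neq0$, so $F_1^1$ is then identified at no positive time.

### 3.4 The role of the dependence between the risks

The models that approach the bounds of Theorem 3.2 may have irregular copulas. The next result shows that even exact knowledge of the copula does not restore identification after $\tau$. It is stated on the original time scale, with $\pi_w$ viewed as a function of $(X_1,X_2)$.

**Theorem 3.3.** *Assume (L)(i)–(ii), with $W$ of any finite support. Suppose that $(X_1,X_2)$ has a continuous positive density $f$ on $(0,\infty)^2$, with continuous marginal densities $\int f\,dy$ and $\int f\,dx$. Suppose that each $\pi_w$ is either identically zero or continuous with values in $(0,1)$. Let $t_0=\inf\{t:m_1(t)\ne m_2(t)\}$ be finite, and let $s>m_1(t_0)$.*

*Then there is another model satisfying these assumptions, with the same law of $U$, the same $\psi_j(0,\cdot)$ and the same observed law, in which $F_1^1(s)$, $\theta$ and the law of one of the $T_j(1)$ are different. Any inequality $\pi_w<\pi_{w'}$ that holds everywhere can be preserved.*

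BFV suggest in their conclusion that independent risks would allow the competing event to be handled as censoring. This requires independence given $(Z,W)$. Theorem 3.3 shows that independence of $U_1$ and $U_2$ in the population is not enough, whatever the method.

### 3.5 The role of censoring

Suppose that there is a censoring time satisfying Assumptions (C1) and (C2) of BFV. That is, it is independent of $(T,E)$ given $(Z,W)$, and the endpoint $c_z$ of its support depends only on $z$. Then $C_z^j$ and $N_z^j$ are identified up to rank $H_z(c_z)$. If $\rho(s)<\min_zH_z(c_z)$, parts (i) and (iii) of Theorem 3.2 involve only identified quantities.

They also remain sharp, because two models with the same law of $(T,E,Z,W)$ can be given the same censoring mechanism. For the same reason, all our nonidentification results hold under censoring.

## 4 Inference

We now require the instrument to be relevant for every subject: $\pi_1-\pi_0\ge c$ for a known $c\in(0,1)$. This removes the jump in the example. By (3.1) and Lemma 3.1, the mass of complier switchers in a component $(a,b)$ of $A$ or $B$ is $|D(b)-D(a)|$. Since $P_U\le P_c/c$,
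$$|\theta|\le\mathbb P(E(0)\ne E(1))\le\frac1c\int_0^1|D'(t)|\,dt.\tag{4.1}$$
The bound involves the derivative of $D$, which cannot be estimated at the parametric rate. We show that this difficulty is unavoidable.

Let $g_z=(C_z^1)'$. It is the probability of cause 1 for a complier who fails at a given rank. Fix $\Lambda>0$ and an integer $k\ge0$. Let $\mathcal M_k$ be the class of models satisfying (L), (R) and:

**(S)** $\mathbb P(W=1)=1/2$, $\pi_1-\pi_0\ge c$, and $g_0,g_1$ have derivatives of orders $1,\dots,k$ bounded in absolute value by $\Lambda$.

For $k=0$ there is no smoothness condition. We observe $n$ independent copies of $(T,E,Z,W)$. Fix $\gamma\in(0,1/2)$, and call an interval *honest* if it covers its target with probability at least $1-\gamma$ in every model of $\mathcal M_k$.

Let $P_0$ be the model with independent $U_1,U_2$, with $\psi_j(z,u)=u$, $\pi_0=0$ and $\pi_1=\kappa$, for a fixed $\kappa\in(c,1)$. The treatment has no effect in $P_0$, and $\theta$ and $F_1^1$ are point identified there.

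**Theorem 4.1.**

*(i) For every $k\ge0$ there is $K_1>0$ such that, for all large $n$, every honest interval for $\theta$ has expected length at least $K_1n^{-2k/(4k+1)}$ under $P_0$. The same holds for $F_1^1$ at any fixed positive time, with $K_1$ depending on that time.*

*(ii) For every $k\ge2$ there are $K_2<\infty$ and honest intervals for $\theta$ whose expected length is at most $K_2n^{-2k/(4k+1)}$ in every model of $\mathcal M_k$ with $m_1=m_2$.*

With two derivatives, the optimal order is $n^{-4/9}$. Without smoothness, the length does not tend to zero. By contrast, the complier effect $-D(1)$ is a ratio of differences of probabilities, and can be estimated at rate $n^{-1/2}$ uniformly over $\mathcal M_0$.

## 5 Conclusion

The scalar rank invariance of BFV cannot be replaced by rank invariance of the latent durations without losing point identification. Under our positivity conditions, identification lasts only while the treatment transforms the two durations alike, and Theorem 3.2 describes what remains afterwards. Knowledge of the copula does not move this limit, and a strong instrument does not restore root-$n$ inference.

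We have not determined the sharp bounds for a known copula, for a nonmonotone instrument, or for three or more causes. The last case does not reduce to two causes, since the minimum of two rank invariant durations need not be rank invariant. Whether the rate in Theorem 4.1(i) is attained for $k=1$ is also left open.

## Appendix A: Proofs of identification results

### A.1 Proof of Lemma 3.1

The event
$$\{T(0)>t\}=\{T_1(1)>m_1(t),\ T_2(1)>m_2(t)\}$$
has $P_c$-probability $1-t$. If $m_1(t)=m_2(t)=s$, it equals $\{T(1)>s\}$, so $s=t$.

Suppose that $m_1(t)>m_2(t)$. The event is contained in $\{T(1)>m_2(t)\}$. It is disjoint from $\{E(1)=1,\ m_2(t)<T(1)\le m_1(t)\}$, which has positive probability by (R). Hence $m_2(t)<t$.

By symmetry in the causes, the smaller of $m_1(t),m_2(t)$ is below $t$ whenever the two differ. Exchanging the treatments gives the same statement for the inverses. For $t\in A$ and $s=m_1(t)$ we have $m_1^{-1}(s)=t<m_2^{-1}(s)$, so $t<s$. This proves the inequalities on $A$, and those on $B$ are symmetric.

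The endpoints of a component of $A$ or $B$ lie in neither set, so both $m_j$ map the component onto itself. Ties have probability zero. A subject of type $1\to2$ therefore has $X_1<X_2$ and $m_2(X_2)<m_1(X_1)$. For $t\in[X_1,X_2]$,
$$m_1(t)\ge m_1(X_1)>m_2(X_2)\ge m_2(t).$$
Thus $[X_1,X_2]$ lies in one component of $A$, and so do $m_1(X_1)$ and $m_2(X_2)$. The other type is symmetric. $\square$

### A.2 Construction of admissible maps

Call an interval $(a,b)$ *rising* if $D>D(a)$ on it, and *falling* if $D<D(a)$ on it. For a rising interval and $\epsilon\in(0,1)$, define $m$ on $[a,b]$ by
$$C_1^1(m(t))=\min\{C_0^1(t)-D(a),\ C_1^1(b)-\epsilon\ell_b(t)\},\qquad \ell_b(t)=\int_t^b\{C_1^1(b)-C_1^1(x)\}\,dC_0^1(x).\tag{A.1}$$
Both entries of the minimum are continuous and strictly increasing. Both exceed $C_1^1(t)$ on $(a,b)$, because $D(t)>D(a)$ and $\ell_b(t)\le C_1^1(b)-C_1^1(t)$. The minimum equals $C_1^1$ at $a$ and at $b$. So $m$ is an increasing bijection of $[a,b]$ with $m(t)>t$ inside. Moreover,
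$$\alpha_m=\max\{D(a),\ C_0^1+\epsilon\ell_b-C_1^1(b)\}$$
is nondecreasing, since the integrand in $\ell_b$ is at most one.

Exchanging the treatments replaces $(m,D,\alpha_m)$ by $(m^{-1},-D,-\alpha_m\circ m^{-1})$. On a falling interval we therefore define $m$ by
$$C_0^1(m^{-1}(s))=\min\{C_1^1(s)+D(a),\ C_0^1(b)-\epsilon\tilde\ell_b(s)\},\tag{A.2}$$
where $\tilde\ell_b$ is $\ell_b$ with the treatments exchanged. Then $m(t)<t$ inside, and $\alpha_m$ is nonincreasing.

**Lemma A.1.** *Given finitely many disjoint rising or falling intervals, the maps (A.1) and (A.2) extend to an admissible map. The extension can be chosen to fix any given point outside these open intervals.*

*Proof.* Let $O$ be $(0,1)$ without the given point and the closures of the intervals. If $t\in O$ and $D'(t)$ exists and is nonzero, then $(t,t+h)$ is rising or falling for all small $h>0$. By Vitali's covering theorem, countably many disjoint intervals $[t,t+h]\subset O$ of this kind cover almost all such $t$.

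Use (A.1) or (A.2) on each of them, and set $m(t)=t$ at all remaining points. The sign conditions hold on each interval. For a Borel set $S$ of fixed points we have $m(S)=S$, so $d\alpha_m(S)=\int_SD'=0$. $\square$

### A.3 Proof of Theorem 3.1

Necessity was shown in Section 3.1, and Lemma A.1 gives nonemptiness. Let $m_1$ be admissible, and put $\alpha=\alpha_{m_1}$, $A=\{t:m_1(t)>t\}$ and $B=\{t:m_1(t)<t\}$. We construct $m_2$ and measures $P_c,P_n,P_a$ for $(X_1,X_2)$.

*Step 1: compliers in a component $(a,b)$ of $A$.* Create switchers by drawing $X_1$ from the measure $d\alpha$ on $(a,b)$, and then $X_2$ uniformly on $(X_1,m_1(X_1))$. Let $\beta(t)$ be the mass of those with $X_2\le t$. It is continuous, with $\beta(a)=0$ and $\beta(b)=D(b)-D(a)$. On $(a,b)$,
$$\beta(t)\le\alpha(t)-D(a)<D(t)-D(a).$$
Define $m_2$ on $[a,b]$ by
$$C_1^2(m_2(t))=C_0^2(t)+D(a)+\beta(t).\tag{A.3}$$
The right side is continuous and strictly increasing. It equals $C_1^2$ at the endpoints and is smaller inside. Hence $m_2$ is an increasing bijection of $[a,b]$ with $m_2(t)<t$ inside. The subjects just created are indeed of type $1\to2$, because $m_2(X_2)<X_2<m_1(X_1)$.

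Add stayers of cause 1 with $X_1$ drawn from $dC_0^1-d\alpha=d(C_1^1\circ m_1)$, and stayers of cause 2 with $X_2$ drawn from $dC_0^2$. The untreated incidence measures on $(a,b)$ are then $dC_0^1$ and $dC_0^2$. The treated ones are $dC_1^1$ and, by (A.3), $dC_1^2$.

*Step 2: the other compliers.* On each component of $B$, apply Step 1 with the treatments exchanged. On the fixed points of $m_1$, set $m_2(t)=t$ and use stayers drawn from $dC_0^j$. On this set, admissibility gives $dC_0^1=dC_1^1$, and hence $dC_0^2=dC_1^2$.

Now $m_2$ is an increasing bijection of $[0,1]$. To complete a stayer of cause 1 with $X_1=t$, draw $X_2$ uniformly between $\max\{t,m_2^{-1}(m_1(t))\}$ and $1$. Proceed symmetrically for cause 2. This defines $P_c$, and it reproduces all the $C_z^j$.

*Step 3: noncompliers.* Draw the untreated outcomes of never-takers from $N_0^j$ and the treated outcomes of always-takers from $N_1^j$. Complete them as stayers.

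For later use, we record other completions that leave the observed law unchanged.

- A never-taker with outcome $(t,1)$ and $t\in A$ switches if $X_2$ is uniform on $(t,m_2^{-1}(m_1(t)))$.
- A never-taker with outcome $(t,2)$ and $t\in B$ switches if $X_1$ is uniform on $(t,t')$, for any $t'\in(t,m_1^{-1}(m_2(t))]$.
- With the treatments exchanged, an always-taker can be made to switch if its outcome is $(t,2)$ with $t\in A$, or $(t,1)$ with $t\in B$.

Any fraction of these subjects may be completed in this way.

*Step 4: the model.* Put $P=\kappa P_c+P_n+P_a$. In each piece of the construction, one latent duration has an atomless law and the other is conditionally uniform, under one of the two treatments. So $P$ has a density with respect to a product of two atomless measures. This density vanishes almost everywhere where one of its marginals does. Hence $P$ is absolutely continuous with respect to the product of its own marginals.

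These marginals are atomless, and they have full support because they dominate $\kappa\,dC_0^j$. Transforming them to unit exponentials defines $U$ and $\psi_j(0,\cdot)$, and $U$ has a Lebesgue density. Set $\psi_j(1,\cdot)=m_j\circ\psi_j(0,\cdot)$, $\pi_0=dP_a/dP$ and $\pi_1=1-dP_n/dP$. Draw $W$ independently of $U$, draw $Z$ with probability $\pi_W(U)$, and undo the time changes $H_z$. The resulting model satisfies (L) and generates the observed law. $\square$

### A.4 Proof of Theorem 3.2

*Validity.* Write $\alpha=\alpha_{m_1}$. If $t$ lies in a component $(a,b)$ of $A$, then
$$D(t)>\alpha(t)\ge\alpha(a)=D(a).\tag{A.4}$$
The reverse inequalities hold on components of $B$. Hence $A\subset A^*$ and $B\subset B^*$. Compliers contribute $-\kappa D(1)$ to $\theta$, and noncompliers contribute only if they switch. Lemma 3.1 now gives the bounds in (ii).

Let $r=m_1^{-1}(s)$, so that $\alpha(r)=C_0^1(r)-C_1^1(s)$. If $r<s$, then $r$ and $s$ lie in one component $(a,b)$ of $A$, and $D(a)\le\alpha(r)<D(s)$. If $r>s$, they lie in one component $(a,b)$ of $B$, and $D(s)<\alpha(r)\le D(a)$. If $r=s$, then $\alpha(r)=D(s)$. This proves the bounds in (iii), and in particular $r\le\rho(s)$.

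Next, $F_1^1(s)=G(s)+Q$, where $Q=P_n(X_1\le r,\ E(1)=1)$. By Lemma 3.1,
$$N_0^1([0,r]\setminus A)\le Q\le N_0^1(r)+N_0^2([0,r]\cap B).\tag{A.5}$$
If $r<s$, then $[r,s]\subset A$. So in all cases the left side is at least $N_0^1([0,s]\setminus A^*)$. The upper bound in (i) follows from $r\le\rho(s)$ and $B\subset B^*$.

*Sharpness of (ii).* For a given admissible $m_1$, Step 3 above attains every value in the interval (ii) with $A,B$ in place of $A^*,B^*$. On a component $(a,b)$ of $A^*$, the function $\underline D$ is constant and equal to $D(a)$, so the component is rising. By Lemma A.1, $A$ can be made to contain any finite family of these components. Increasing the family gives, in the closure, all values from the lower endpoint to $-\kappa D(1)$. The components of $B^*$ are falling, and give the remaining values.

*Sharpness of (i).* For a given admissible $m_1$, Step 3 attains every value in (A.5). For the upper part, take $t'\le r$ when $t<r$.

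First use finitely many components of $A^*\cap(0,s)$, and let $m_1$ fix $s$. In the closure we obtain all values of $Q$ from the lower bound to $N_0^1(s)$. If $\rho(s)=s$, the components of $B^*\cap(0,s)$ give the rest.

If $\rho(s)>s$, then $s$ lies in a component $(a,b)$ of $B^*$, and $D(a)=\overline D(s)$. We have $\rho(s)\le b$. This is clear if $b=1$. Otherwise $D(b)=D(a)$, and so $C_0^1(b)>C_1^1(s)+D(a)$.

For $b'\in(s,\rho(s)]$, apply (A.2) to the falling interval $(a,b')$. It gives
$$C_0^1(r)=C_0^1(b')-\epsilon\tilde\ell_{b'}(s),$$
so $r\to b'$ as $\epsilon\to0$. Hence the closure contains $[N_0^1(s),N_0^1(\rho(s))]$. Finally, take $b'=\rho(s)$ and add finitely many components of $B^*$ to the left of $a$. As the family increases and $\epsilon\to0$, the right side of (A.5) tends to the upper bound.

*Sharpness of (iii).* We have just shown that the closure contains $[s,\rho(s)]$. Let $r<s$ satisfy $C_0^1(r)-C_1^1(s)\ge\underline D(s)$. Then $s$ lies in a component $(a,b)$ of $A^*$, with $D(a)=\underline D(s)$ and $a<r$. Fix $0<\epsilon<C_1^1(b)-C_1^1(s)$.

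The continuous function $b'\mapsto C_1^1(b')-\epsilon\ell_{b'}(r)$ is below $C_1^1(s)$ at $b'=s$ and above it at $b'=b$. Choose $b'$ where equality holds. Then (A.1) on $(a,b')$ gives $m(r)=s$, and Lemma A.1 and Theorem 3.1 conclude. $\square$

### A.5 Proof of Corollary 3.1

If $m_1=m_2$ on $[0,t]$, both are the identity there, and admissibility gives $D=\alpha_{m_1}=0$ on $[0,t]$. Conversely, if $D=0$ on $[0,t]$, this interval meets neither $A^*$ nor $B^*$, and hence neither $A$ nor $B$.

For $s\le\tau$ we also have $\rho(s)=s$, so the bounds in Theorem 3.2(i) coincide. For $s>\tau$, $D$ is nonzero somewhere in $(0,s)$. Then $A^*$ or $B^*$ contains a subinterval of $(0,s)$, and the bounds differ when both $N_0^j$ are strictly increasing. $\square$

### A.6 Proof of Theorem 3.3

By continuity, $m_1(t_0)=m_2(t_0)$. So there is $t^*>0$ at which $m_1$ and $m_2$ differ and are both below $s$. Suppose first that $m_1(t^*)>m_2(t^*)$.

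Write $(x,y)$ for $(X_1,X_2)$ and put $v=m_2^{-1}\circ m_1$. Cause 1 occurs without treatment when $y>x$, and with treatment when $y>v(x)$. Choose a compact interval $J\subset(0,\infty)$ around $t^*$ and numbers $y_0,y_1$ such that
$$m_1(\max J)<s,\qquad \max J<y_0<\min v(J),\qquad \max v(J)<y_1 .$$

Let $\phi(x)=x+\epsilon\zeta(x)$, where $\zeta\ge0$ is smooth, nonzero and supported in $J$. For small $\epsilon>0$, $\phi$ is a diffeomorphism that maps $J$ onto itself. We keep $f$ and $m_2$, and replace $m_1$ by $\tilde m_1=m_1\circ\phi^{-1}$. This changes the law of $T_1(1)$. Subjects with $x\in J$ have $T(1)<s$ in both models, and the others are unaffected. So $\mathbb P(T(1)\le s)$ is unchanged, while $F_1^1(s)$ and $\theta$ both increase by
$$\mathbb P\big(v(\phi^{-1}(X_1))<X_2<v(X_1)\big)>0 .$$

It remains to adjust selection so that the observed law is unchanged. Choose a continuous function $\lambda(y)\in[0,1]$ that equals one on $v(J)$ and vanishes outside $[y_0,y_1]$. Let $\chi_0$ and $\chi_1$ be continuous probability densities supported in $(y_0,\min v(J))$ and $(\max v(J),y_1)$.

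For a function $g$ of $x$, let $\Delta g=(g/\phi')\circ\phi^{-1}-g$. Thus $g+\Delta g$ is the image of the density $g$ under $\phi$. The function $\Delta g$ vanishes outside $J$ and has integral zero. Fix $w$, let $q=\pi_wf$, and define
$$Q_1(x)=\int_{\max v(J)}^\infty(1-\lambda)q\,dy,\qquad Q_0(x)=Q_1(x)+\int\lambda q\,dy,$$
$$\tilde q=q+\lambda\,\Delta q+\chi_1\,\Delta Q_1-\chi_0\,\Delta Q_0 .$$

The difference $\tilde q-q$ is supported in $J\times[y_0,y_1]$, where the untreated outcome is $(x,1)$. Its integral in $y$ is zero. Hence $f-\tilde q$ and $f-q$ give the same law of untreated outcomes.

For treated outcomes, compare $\tilde q$ under $\tilde m_1$ with $q$ under $m_1$. Only $x\in J$ matters, and we split the density into three parts.

- The part $\lambda(q+\Delta q)$ is the image of $\lambda q$ under $(x,y)\mapsto(\phi(x),y)$. Since $\tilde m_1\circ\phi=m_1$, it gives the same outcomes.
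- The rest of the mass above $v(J)$ fails from cause 1. Its $x$-marginal is $Q_1+\Delta Q_1$, the image of the original marginal $Q_1$. So the outcomes are again the same.
- The rest of the mass below $v(J)$ has outcome $(m_2(y),2)$. Its $y$-marginal is unchanged, because $\int\Delta Q_0=0$.

Thus $\tilde\pi_w=\tilde q/f$ reproduces the observed law. The $Q_i$ are continuous by the generalized dominated convergence theorem, since $q\le f$ and $\int f\,dy$ is continuous. Therefore $\tilde\pi_w$ is continuous, equals $\pi_w$ outside a fixed compact set, and converges uniformly to $\pi_w$ as $\epsilon\to0$. It vanishes if $\pi_w$ does. For small $\epsilon$, all the required strict inequalities are preserved.

If $m_1(t^*)<m_2(t^*)$, exchange the causes. Then $F_1^2(s)$ increases, and $F_1^1(s)$ and $\theta$ decrease by the same amount. $\square$

## Appendix B: Proofs of inference results

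### B.1 Proof of Theorem 4.1(i)

We make $D$ oscillate too finely to be detected. Compliers switch in both directions, and their switches cancel. Never-takers switch in one direction only.

*The observed laws.* Under $P_0$ we have $C_z^j(t)=t/2$, $N_0^j(t)=(1-\kappa)t/2$ and $N_1^j=0$. Let $\Phi$ be smooth on $\mathbb R$ and zero outside $(0,1)$. Take it strictly increasing on $[0,1/2]$ and strictly decreasing on $[1/2,1]$, with $\Phi(1/2)=1$. Put
$$M=\lceil n^{2/(4k+1)}\rceil,\qquad h=1/M,\qquad\epsilon=\epsilon_0h^k,$$
where $\epsilon_0>0$ is a small constant. For $\omega\in\{-1,1\}^M$, let
$$D_\omega(t)=\epsilon h\sum_{i=0}^{M-1}\omega_i\Phi(t/h-i).$$
Keep $H_z$, $C_0^j$ and $N_z^j$ as in $P_0$, and set $C_1^1=t/2-D_\omega$ and $C_1^2=t/2+D_\omega$. We have $|D_\omega'|\le\eta:=\epsilon_0\|\Phi'\|_\infty$. For small $\epsilon_0$, we have $\eta<1/4$, and (R) and the derivative bounds in (S) hold.

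*The models.* On each half $[a,b]$ of a cell $[ih,(i+1)h]$, define
$$\alpha=D_\omega(a)+\frac{(D_\omega-D_\omega(a))^2}{D_\omega(b)-D_\omega(a)},\qquad m_1(t)=(C_1^1)^{-1}\big(t/2-\alpha(t)\big).$$
The function $\alpha$ agrees with $D_\omega$ at $a$ and $b$. Inside, it lies strictly between $D_\omega(a)$ and $D_\omega$, and it moves in the same direction as $D_\omega$. Also $|\alpha'|\le2\eta<1/2$. Hence $m_1$ is admissible.

Take $m_2$ and $P_c$ from Appendix A.3. Each cell contains complier switchers of mass $\epsilon h$ in each direction, so $P_c(2\to1)=\epsilon$. A complier with untreated outcome $(t,1)$ switches with probability $2\alpha'(t)^+\le4\eta$.

Define $P_n=(1-\kappa)\nu P_c$ and $P_a=0$, where
$$\nu=\begin{cases}0&\text{for type }1\to2,\\ \{1-2\alpha'(X_1)^+\}^{-1}&\text{for stayers of cause 1},\\ 1&\text{if }E(0)=2.\end{cases}$$
The weight $\nu$ has conditional mean one given the untreated outcome, so $P_n$ reproduces $N_0^j$. Step 4 of Appendix A.3 gives a model $P_\omega$ with
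$$\pi_0=0,\qquad\pi_1=\frac{\kappa}{\kappa+(1-\kappa)\nu}.$$
Since $\nu\le(1-4\eta)^{-1}$ and $\kappa>c$, we have $\pi_1\ge c$ for small $\epsilon_0$. So $P_\omega\in\mathcal M_k$. As $D_\omega(1)=0$, its effect is
$$\theta=(1-\kappa)\epsilon .$$

*The test.* The likelihood ratio $L_\omega$ of one observation with respect to $P_0$ is $1+2(-1)^ED_\omega'(T)$ if $Z=1$, and one otherwise. Therefore
$$\mathbb E_0[L_\omega L_{\omega'}]=1+2\kappa\epsilon^2h\|\Phi'\|_2^2\sum_i\omega_i\omega_i' .$$
Let $\chi^2$ be the divergence from $P_0$ of the uniform mixture of the laws of the sample under the $P_\omega$. Using $1+x\le e^x$ and $\cosh x\le e^{x^2/2}$,
$$1+\chi^2\le\cosh\big(2n\epsilon^2h\|\Phi'\|_2^2\big)^M\le\exp\big(2n^2\epsilon^4h\|\Phi'\|_2^4\big)\le\exp\big(2\epsilon_0^4\|\Phi'\|_2^4\big).$$
Choose $\epsilon_0$ so that the total variation distance is at most $(1-2\gamma)/2$.

An honest interval contains $(1-\kappa)\epsilon$ with probability at least $1-\gamma$ under the mixture. It contains $0$ with probability at least $1-\gamma$ under $P_0$. So under $P_0$ it contains both with probability at least $(1-2\gamma)/2$. This proves the bound for $\theta$.

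All these models have the same $H_1$, so a fixed time corresponds to a fixed rank $s>0$. With $r=m_1^{-1}(s)$, we have under $P_\omega$
$$F_1^1(s)=C_1^1(s)+(1-\kappa)\{\alpha(r)+P_c(X_1\le r,\ 2\to1)\}=\frac s2+(1-\kappa)\epsilon s+O(\epsilon h).$$
Here we used $|D_\omega|,|\alpha|\le\epsilon h$ and $|r-s|\le h$. Under $P_0$ the value is $s/2$. For large $n$, the same argument applies to the event that the interval contains a point above $s/2+(1-\kappa)\epsilon s/2$. $\square$

### B.2 Proof of Theorem 4.1(ii)

We construct an upper confidence bound for the right side of (4.1). Constants, denoted $K$, depend only on $(k,\Lambda,c,\gamma)$. We may take $n$ large, since for small $n$ we can report $[-1,1]$.

Let $M$ be the smallest multiple of $k$ that is at least $n^{2/(4k+1)}$. Put $h=1/M$ and $\eta=n^{-1/2}\log n$. Since $k\ge2$,
$$\eta=o(h^k),\qquad\eta^2=o(h^{k+2}).\tag{B.1}$$

*Step 1: reduction to cell means.* Let $d_i$ be the mean of $D'=g_0-g_1$ on $((i-1)h,ih]$. A polynomial of degree below $k$ with mean zero on $k$ consecutive cells has $k$ roots, and so vanishes. By equivalence of norms and scaling, the $L^1$ norm of any polynomial of degree below $k$ on these cells is at most $Kh$ times the sum of its absolute cell means. On each block of $k$ cells, $D'$ is within $O(h^k)$ of its Taylor polynomial. Summing over blocks,
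$$\int_0^1|D'|\le K\Big(h\sum_i|d_i|+h^k\Big).\tag{B.2}$$
This device is known in goodness-of-fit testing (Ingster, 1987; Arias-Castro et al., 2018).

*Step 2: estimation of the cells.* Split the sample into three parts of size $n'=\lfloor n/3\rfloor$. Let $\xi=2$ if $Z=W$ and $\xi=-2$ otherwise. Then
$$\mathbb E[\xi\,I(T\le t,E=j,Z=z)]=\kappa C_z^j(t).$$
Estimate these functions by averages over the first part. Divide by the estimated total mass for treatment $z$ to obtain $\widehat C_z^j$, and report $[-1,1]$ if that mass is not positive. By the Dvoretzky–Kiefer–Wolfowitz inequality and $\kappa\ge c$, the event
$$\Omega=\Big\{\max_{j,z}\|\widehat C_z^j-C_z^j\|_\infty\le\eta\Big\}$$
has probability at least $1-1/n$.

For each $z$, cut the time axis into intervals $J_{z,1},\dots,J_{z,M}$ at the first times when $\widehat C_z^1+\widehat C_z^2$ reaches $h,2h,\dots,1-h$. Let $\hat g_i$ be $\widehat C_0^1(J_{0,i})/h$, truncated to $[0,1]$. None of these operations requires knowledge of $H_z$.

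From now on, condition on the first part and suppose that $\Omega$ holds. On the rank scale, the cut points are within $2\eta$ of $ih$. Let $h_{z,i}=h+O(\eta)$ be the length of $J_{z,i}$, and let $\bar g_{z,i}$ be the mean of $g_z$ on it. Then $\hat g_i=\bar g_{0,i}+O(\eta/h)$. As the $g_z$ are Lipschitz, $\bar g_{0,i}-\bar g_{1,i}=d_i+O(\eta)$.

*Step 3: the statistic.* Define the vector $V$ by
$$V_i=\xi\,(1-2Z)\,I(T\in J_{Z,i})\,\{I(E=1)-\hat g_i\},\qquad i=1,\dots,M.$$
Centering at $\hat g_i$ removes the first-order effect of the errors in the cell lengths. Indeed, by (B.1), the mean $\mu$ of $V$ satisfies
$$\mu_i=\kappa h_{1,i}(\bar g_{0,i}-\bar g_{1,i})+\kappa(h_{0,i}-h_{1,i})(\bar g_{0,i}-\hat g_i)=\kappa h_{1,i}d_i+O(h^{k+1}).\tag{B.3}$$
Combining (4.1), (B.2), (B.3) and the Cauchy–Schwarz inequality gives
$$|\theta|\le K\big(h^{-1/2}\|\mu\|+h^k\big).\tag{B.4}$$

At most one coordinate of $V$ is nonzero. Since $P_U\le P_c/c$, we also have $\mathbb EV_i^2\le4(h_{0,i}+h_{1,i})/c$. So the eigenvalues of the covariance matrix $\Sigma$ of $V$ are at most $Kh$.

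Let $S$ be the inner product of the averages of $V$ over the second and third parts, and put $\sigma=h^{k+1/2}$. Then $\mathbb ES=\|\mu\|^2$ and
$$\operatorname{Var}S=\frac{2\mu^\top\Sigma\mu}{n'}+\frac{\operatorname{tr}\Sigma^2}{n'^2}\le K\Big(\frac{h\|\mu\|^2}n+\frac h{n^2}\Big)\le K\sigma^2(\|\mu\|^2+\sigma^2).\tag{B.5}$$

*Step 4: coverage and length.* By Chebyshev's inequality, with conditional probability at least $1-\gamma/2$,
$$\|\mu\|^2\le S+K\sigma(\|\mu\|+\sigma).$$
This implies $\|\mu\|\le K(\sqrt{S^+}+\sigma)$. By (B.4), for a large enough constant $K_3$, the interval
$$\Big\{x\in[-1,1]:\ |x|\le K_3\big(\sqrt{S^+/h}+h^k\big)\Big\}$$
covers $\theta$ with probability at least $1-\gamma/2-1/n\ge1-\gamma$.

If $m_1=m_2$, then $D=0$ by Corollary 3.1, and (B.3) gives $\|\mu\|\le K\sigma$ on $\Omega$. By (B.5), $\mathbb ES^2\le K\sigma^4$, and hence $\mathbb E\sqrt{S^+}\le K\sigma$. The expected length is therefore at most $Kh^k+2/n$, which is of order $n^{-2k/(4k+1)}$. $\square$
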